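\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assume}[theorem]{Assumption}
\newtheorem{Remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}_t}
\newcommand{\V}{\mathcal{V}_t}

\title{A Short Proof of the Verification Theorem for Robust Control
with Stochastic Differential Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks

\begin{document}
\maketitle

\textbf{Abstract.} This paper gives a short, self-contained proof of the
verification theorem of Pu and Zhang for a zero-sum stochastic differential
game with a monotone, non-Lipschitz aggregator. As in their proof, the
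minimizing player may respond to the state and to the opponent's control; an
example shows that the minimax identity can fail otherwise. We keep their
solvability, selection and martingale assumptions and drop their integrability
assumption. The proof uses only It\^o's formula and optional stopping. For
their Heston model, with their constraints on the controls and their
solvability and mean-reversion conditions, the remaining estimates then follow
from one explicit supermartingale, and their upper bound on the risk aversion
is not needed.

\textbf{Key words:} stochastic differential utility, robust control,
verification theorem, HJBI equation, monotone aggregator, Heston model.

\section{Introduction}

Stochastic differential utility was introduced by Duffie and Epstein \cite{DE}
in 1992 as the continuous time form of the recursive preferences of Epstein
and Zin \cite{EZ}. The associated consumption-portfolio problem has been
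treated by utility gradients in Schroder and Skiadas \cite{SS}, by backward
stochastic differential equations (BSDEs) in Xing \cite{Xing}, and by dynamic
programming in Kraft, Seifried and Steffensen \cite{KSS}. The last approach
requires a verification theorem, and the obstacle is that the Epstein--Zin
aggregator is not Lipschitz in the utility variable. For a range of parameters
it does satisfy a one-sided Lipschitz condition, called monotonicity.

In 2021, Pu and Zhang \cite{PZ} added model uncertainty in the sense of
Anderson, Hansen and Sargent \cite{AHS} and Maenhout \cite{Mae}, which turns
the problem into a game. They proved a verification theorem for the
Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation under five assumptions
(A1)--(A5) \cite[Theorem 2.3]{PZ}, and used it to solve a Heston model
\cite[Theorem 4.2]{PZ}. Recently Guo, Li and Zhou \cite{GLZ} applied the
theorem, with the same five assumptions, to a reinsurance problem.

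The heart of such a theorem is to determine the sign of the gap between the
utility process and the candidate value process. Two methods are in common
use. The first, followed in \cite{PZ}, writes the gap at every time as the
conditional expectation of its future drift and applies the generalized
Skiadas lemma \cite[Theorem A.2]{KSS}, a refinement of the stochastic
Gronwall--Bellman inequality. This needs the gap to be integrable in time and
probability, which is assumption (A5). The second is BSDE comparison by the
It\^o--Tanaka formula, as in Klimsiak \cite[Corollary 3.2 and Remark 3.3]{Kl}.
It uses local time and localization, and needs the positive part of the gap to
be of class (D).

Our first contribution is a proof that needs neither method. We discard the
drift of the gap path by path, before taking any expectation. What remains is
a bound for the positive part of the initial gap by a random variable of mean
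zero. No Gronwall inequality, local time or comparison theorem enters, no
integrability of the gap or of its drift has to be checked, and one
computation serves both players. The two devices involved are classical.
Stopping at the first change of sign goes back to \cite[Appendix C]{SS} and
\cite{KSS}, and is also used by Herdegen, Hobson and Jerome \cite{HHJ}. The
exponential weight is standard for monotone BSDEs, see e.g. \cite{BDHPS}. Our
point is that, applied pathwise, they already prove the theorem, and without
(A5).

The second contribution is the resulting proof for the Heston model. In
\cite{PZ} the martingale condition (A4) is obtained by adapting the moment
estimates of \cite[Appendix C]{KSS}. Condition (A5) is obtained from $L^p$
estimates for BSDEs, a comparison theorem for SDEs and a lemma of Pitman and
Yor, under a hypothesis that forces the risk aversion below $3/2$. The check
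of (A5) now disappears. For (A4) we use one Lyapunov function of the
exponential-affine form customary for square-root processes.

Section 2 contains the verification theorem and its whole proof. Section 3
describes the market and checks the candidate solution of \cite{PZ} against
the HJBI equation. Section 4 completes the verification for the Heston model.

\section{Verification theorem}

Let $B$ be a $d$-dimensional Brownian motion on a complete probability space,
$(\mathscr F_s)_{0\le s\le T}$ its augmented filtration, and $\E_s$ the
conditional expectation given $\mathscr F_s$. Fix $t<T<\infty$ and
$x\in\Xi\subseteq\mathbb R^n$. The state $X$, with values in $\Xi$, and the
utility process $J=J^{u,v}$ satisfy, for $s\in[t,T]$,
\begin{align}
dX_s&=b(s,X_s,u_s,v_s)\,ds+\sigma(s,X_s,u_s,v_s)\,dB_s,\qquad X_t=x,
\label{state}\\
J_s&=\E_s\Big[\int_s^Tf(r,X_r,u_r,v_r,J_r)\,dr+\Phi(X_T)\Big].\label{util}
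\end{align}
All coefficients are measurable. The controls $u$ of the maximizer and $v$ of
the minimizer take values in subsets $U$ and $V$ of Euclidean spaces, and the
payoff is $J(t,x;u,v):=\E[J^{u,v}_t]$.

\begin{definition}\label{controls}
$\U$ is a given set of measurable feedback maps, applied as $u_s=u(s,X_s)$.
$\V$ is a given set of progressively measurable random maps, applied as
$v_s=v(s,\omega,X_s,u_s)$. An element of $\V$ is a \emph{process} if it
depends only on $(s,\omega)$, and a \emph{response} if it does not depend on
$\omega$.
\end{definition}

In \cite{PZ}, $\V$ is introduced as a set of processes, and responses are then
treated as members of it, both in the note following (A2) and in the proof.
Definition \ref{controls} makes this convention explicit; see Remark
\ref{reading}.

Let $w\in C^{1,2}([0,T)\times\Xi)\cap C([0,T]\times\Xi)$, and put
\[
H(s,x,u,v):=w_s+\langle b,w_x\rangle
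+\tfrac12\operatorname{tr}(\sigma^\top w_{xx}\sigma)+f(s,x,u,v,w(s,x)).
\]
The HJBI equation reads
\begin{equation}\label{hjbi}
\sup_{u\in U}\inf_{v\in V}H(s,x,u,v)=0\quad\text{on }[0,T)\times\Xi,
\qquad w(T,\cdot)=\Phi .
\end{equation}
We use the first four assumptions of \cite{PZ}.

\begin{itemize}
\item[(A1)] For each $(u,v)\in\U\times\V$, the system
\eqref{state}--\eqref{util} has a unique strong solution.
\item[(A2)] There are $u^*\in\U$ and a response $v^*\in\V$ such that, on
$[t,T)\times\Xi$, $v^*(s,x,u)$ minimizes $H(s,x,u,\cdot)$ for each $u\in U$,
and $u^*(s,x)$ maximizes $u\mapsto H(s,x,u,v^*(s,x,u))$.
\item[(A3)] There is $C>0$ such that
$f(s,x,u,v,j_1)-f(s,x,u,v,j_2)\le C(j_1-j_2)$ whenever $j_1\ge j_2$.
\item[(A4)] For each $(u,v)\in\U\times\V$, the process
$\int_t^\cdot w_x(s,X_s)^\top\sigma(s,X_s,u_s,v_s)\,dB_s$ is a martingale on
$[t,T]$.
\end{itemize}
As usual, solving \eqref{util} includes that $\int_t^Tf\,dr+\Phi(X_T)$ is well
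defined and integrable. Thus $M_s:=J_s+\int_t^sf\,dr$ is a martingale of the
Brownian filtration, and we take its continuous version. We do not assume
(A5) of \cite{PZ}, namely $\E\int_t^T|w(s,X_s)-J_s|\,ds<\infty$.

\begin{theorem}\label{main}
Let $w$ solve \eqref{hjbi} and assume {\rm(A1)--(A4)}. Then, for all $u\in\U$
and $v\in\V$,
\begin{equation}\label{saddle}
J_t^{u,v^*}\le w(t,x)\le J_t^{u^*,v}\quad\text{a.s.}
\end{equation}
Consequently $u^*$ and $v^*$ are optimal, and
\begin{equation}\label{value}
w(t,x)=J(t,x;u^*,v^*)=\sup_{u\in\U}\inf_{v\in\V}J(t,x;u,v)
=\inf_{v\in\V}\sup_{u\in\U}J(t,x;u,v).
\end{equation}
\end{theorem}

\begin{proof}
Step 1: A pathwise bound. Take either the pair $(u,v^*)$ and $\varepsilon=1$,
or the pair $(u^*,v)$ and $\varepsilon=-1$. Along the corresponding solution
write $W_s=w(s,X_s)$, $f_s(j)=f(s,X_s,u_s,v_s,j)$ and $H_s=H(s,X_s,u_s,v_s)$.
By (A2) and \eqref{hjbi}, $\varepsilon H_s\le0$. The gap
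$D:=\varepsilon(J-W)$ is continuous with $D_T=0$, and It\^o's formula gives
\begin{equation}\label{gap}
dD_s=-\varepsilon H_s\,ds-\varepsilon\big(f_s(J_s)-f_s(W_s)\big)\,ds+dN_s,
\qquad t\le s<T.
\end{equation}
Here $N:=\varepsilon\big(M-M_t-\int_t^\cdot w_x^\top\sigma\,dB\big)$ is a
continuous martingale on $[t,T]$ by (A4), and $N_t=0$.

Let $\tau:=\min\{s\ge t:D_s\le0\}\le T$. Before $\tau$ we have $D_s>0$, so for
either sign (A3) gives $\varepsilon(f_s(J_s)-f_s(W_s))\le CD_s$. Hence
$e^{Cs}D_s$ has nonnegative drift on $[t,\tau)$, and by continuity at $\tau$,
\[
\int_t^\tau e^{Cs}\,dN_s\le e^{C\tau}D_\tau-e^{Ct}D_t=-e^{Ct}D_t^+ .
\]
The equality holds because $D_\tau=0$ if $D_t>0$, and $\tau=t$ otherwise.

Step 2: Taking the expectation. After integration by parts the bound reads
\[
e^{Ct}D_t^+\le C\int_t^Te^{Cs}N_{s\wedge\tau}\,ds-e^{CT}N_\tau .
\]
By optional stopping, each $N_{s\wedge\tau}$ has mean zero and $L^1$ norm at
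most $\E|N_T|$. By Fubini's theorem the right side has mean zero. Therefore
$D_t\le0$ a.s., which is \eqref{saddle}.

Step 3: The value. From \eqref{saddle} we get $J(t,x;u^*,v^*)=w(t,x)$ and,
omitting $(t,x)$,
\[
w\le\inf_vJ(u^*,v)\le\sup_u\inf_vJ(u,v)\le\inf_v\sup_uJ(u,v)
\le\sup_uJ(u,v^*)\le w .\qedhere
\]
\end{proof}

\begin{Remark}\label{used}
The proof evaluates $f$ only at $j=J_s$ and $j=W_s$. So it is enough that $f$
be defined, and satisfy (A3), on an interval containing these values for a.e.
$s<T$. Likewise, continuity of $w$ at time $T$ is used only through
$\lim_{s\uparrow T}w(s,X_s)=J_T$ a.s. Both points matter in Section 4, where
$f$ is defined for $j<0$ and wealth may vanish at $T$.
\end{Remark}

\begin{Remark}\label{reading}
Suppose that $\V$ contains all $V$-valued progressive processes and that the
infima in \eqref{value} are restricted to them. The maxmin value is still
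$w(t,x)$: for fixed $u$, the response $v^*$ generates a process, which has the
same payoff by uniqueness in (A1). The last equality of \eqref{value},
however, can then fail. Take
\[
b=\sigma=\Phi=0,\qquad U=V=[-1,1],\qquad f=(u-v)^2,
\]
with all feedback maps admissible. Then (A1)--(A5) hold with $w=0$, $u^*=0$
and $v^*(s,x,u)=u$. For any process $v$, the payoffs of the constant controls
$u=\pm1$ add up to $2\E\int_t^T(1+v_s^2)\,ds$, so
$\sup_uJ(t,x;u,v)\ge T-t>0$. The minimax identity of \cite{PZ} must therefore
be read with responses admitted, which is how it is proved there and here.
\end{Remark}

\section{The financial market and the robust problem}

The model and the candidate solution in this section are those of \cite{PZ}.
We include the computation so that the application is self-contained.

\subsection{The market and the investor}

The interest rate is $r>0$. The stock has excess return $\lambda Y$ and
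variance $Y$, a square-root process as in Heston \cite{He}. The investor
consumes at rate $c>0$ and holds the fraction $\pi$ of the wealth $X$ in the
stock. Let $\lambda,\nu,m,\beta>0$ and $-1\le\rho\le0$, and let $\mathbf B$ be
a two-dimensional Brownian motion. Under a distortion $v\in\mathbb R^2$, the
state $Z=(X,Y)^\top$, with values in $(0,\infty)\times[0,\infty)$ before $T$,
follows
\begin{equation}\label{Z}
dZ_s=(\Theta_s+\Sigma_sv_s)\,ds+\Lambda_s\,d\mathbf B_s,\qquad Z_t=(x,y)^\top,
\end{equation}
where
\[
\Theta=\begin{pmatrix}x(r+\pi\lambda y)-c\\ \nu-my\end{pmatrix},\qquad
\Lambda=\sqrt y\begin{pmatrix}x\pi&0\\ \rho\beta&\sqrt{1-\rho^2}\,\beta
\end{pmatrix},\qquad \Sigma=\Lambda\Lambda^\top .
\]
The investor has time preference $\delta>0$, risk aversion $\gamma$,
elasticity of intertemporal substitution $\psi$, and preference for robustness
$a>0$. Put $R:=\gamma+a$.

\begin{assume}\label{par}
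$\gamma>1$ and $\psi=2-R+(R-1)^2\rho^2/R>0$.
\end{assume}

Since $\rho^2\le1$, this gives $\psi\le1/R<1/\gamma$. Hence
\[
k:=\frac{\gamma-1}{1-\psi}>0,\qquad
\theta:=\frac{1-\gamma}{1-1/\psi}=k\psi\in(0,1),
\]
and both terms of the Epstein--Zin aggregator
\begin{equation}\label{ez}
f(c,j)=\frac{\delta\,c^{1-1/\psi}}{1-1/\psi}\big((1-\gamma)j\big)^{1-1/\theta}
-\delta\theta j,\qquad j<0,
\end{equation}
are decreasing in $j$. The robust utility is
\begin{equation}\label{I}
I_s=\E_s\Big[\int_s^T\Big(f(c_{s'},I_{s'})
+\frac{v_{s'}^\top\Sigma_{s'}v_{s'}}{2\eta(s',Z_{s'})}\Big)ds'\Big],
\qquad \eta:=\frac a{(1-\gamma)w},
\end{equation}
with the function $w$ of \eqref{w} below. The investor maximizes $\E[I_t]$
over $u=(c,\pi)$ against the worst distortion $v$.

\subsection{The candidate solution}

Set
\[
b_0:=\frac{(1-\psi)\lambda^2}{2R},\quad
\kappa:=m-\frac{1-R}{R}\rho\beta\lambda,\quad
\Delta:=\sqrt{\kappa^2+2b_0\beta^2},\quad h:=\delta\psi+(1-\psi)r,
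\]
so that $b_0,h>0$. For $z\ge0$ let
\begin{align*}
Q(z)&:=\frac{2b_0(e^{\Delta z}-1)}{(\kappa+\Delta)e^{\Delta z}+\Delta-\kappa},\\
A(z)&:=-hz-\frac{2\nu}{\beta^2}
\Big[\ln\frac{(\kappa+\Delta)e^{\Delta z}+\Delta-\kappa}{2\Delta}
-\frac{(\kappa+\Delta)z}2\Big].
\end{align*}
These are the functions $B(t,t+z)$ and $A(t,t+z)$ of \cite{PZ}. They vanish at
$z=0$, and differentiation gives
\begin{equation}\label{ric}
Q'=b_0-\kappa Q-\tfrac12\beta^2Q^2,\qquad A'=-h-\nu Q .
\end{equation}
Define
\begin{equation}\label{w}
g(s,y):=\delta^\psi\int_0^{T-s}e^{A(z)-Q(z)y}\,dz,\qquad
w(s,x,y):=\frac{x^{1-\gamma}g(s,y)^k}{1-\gamma},
\end{equation}
and, for $s<T$ and with $q:=g_y/((\psi-1)g)$,
\begin{equation}\label{cand}
c^*:=\frac{\delta^\psi x}{g},\qquad
\pi^*:=\frac{\lambda+(1-R)\rho\beta q}{R},\qquad
v^*:=-a\Big(\frac1x,\,q\Big)^\top .
\end{equation}

\begin{prop}\label{solves}
Under Assumption \ref{par}, $w$ solves the HJBI equation of
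\eqref{Z}, \eqref{I}, and the extrema in {\rm(A2)} are attained at
\eqref{cand}.
\end{prop}

\begin{proof}
Let $\mathcal G:=(\nu-\kappa y)\partial_y+\frac12\beta^2y\,\partial_{yy}
-(h+b_0y)$. By \eqref{ric}, $\mathcal Ge^{A-Qy}=\partial_ze^{A-Qy}$.
Integrating in $z$ gives
\begin{equation}\label{pde}
g_s+\mathcal Gg+\delta^\psi=0 .
\end{equation}
Write $\bar w=(1-\gamma)w>0$ and $\ell=c/x$. Then
$\nabla w=\bar w\,(1/x,q)^\top$ and
\[
\frac{w_s}{\bar w}=\frac{g_s}{(\psi-1)g},\quad
\frac{x^2w_{xx}}{\bar w}=-\gamma,\quad
\frac{xw_{xy}}{\bar w}=(1-\gamma)q,\quad
\frac{w_{yy}}{\bar w}=\frac{g_{yy}}{(\psi-1)g}+(2-\gamma-\psi)q^2 .
\]
Substituting into $H$ and completing the square in $v$, we obtain
\begin{align*}
\frac H{\bar w}={}&\frac{(v-v^*)^\top\Sigma(v-v^*)}{2a}+\chi(\ell)
+y\Big[R\pi^*\pi-\frac R2\pi^2+\frac{\beta^2}2(2-R-\psi)q^2\Big]\\
&+\frac{g_s+(\nu-my)g_y+\frac12\beta^2yg_{yy}-hg}{(\psi-1)g},
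\end{align*}
where $\chi(\ell):=\delta g^{-1/\psi}\ell^{1-1/\psi}/(1-1/\psi)-\ell$. The
concave function $\chi$ is maximal at $\ell^*=\delta^\psi/g$, with
$\chi(\ell^*)=\delta^\psi/((\psi-1)g)$. On completing the square in $\pi$, the
terms in $q^2$ cancel by Assumption \ref{par}, and the bracket becomes
\[
-\tfrac R2(\pi-\pi^*)^2+\frac{b_0}{1-\psi}+(m-\kappa)q .
\]
Now \eqref{pde} yields
\[
\frac H{\bar w}=\frac{(v-v^*)^\top\Sigma(v-v^*)}{2a}
-\frac{Ry}2(\pi-\pi^*)^2-\big(\chi(\ell^*)-\chi(\ell)\big).
\]
Together with $w(T,\cdot)=0$, this proves both claims.
\end{proof}

\section{Application: verification in the Heston model}

Put $p:=2(\gamma-1)$ and, for $\kappa>0$,
\[
K_\pi:=\frac1R\Big(\lambda+\frac{(R-1)|\rho|\beta b_0}{(1-\psi)\kappa}\Big),
\quad \mu:=m-(p+a)\beta K_\pi,\quad
b_1:=b_0+\Big(a+\frac{p+1}2\Big)K_\pi^2 .
\]
The controls of \cite[Section 4]{PZ} obey, for some constant $K$,
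\begin{equation}\label{adm}
\frac cx\le\frac1{T-s}+b_0y+K,\qquad 0\le\pi\le K_\pi,\qquad
v_1=-\frac ax,\qquad v_2\le0\text{ and bounded}.
\end{equation}
We have set their constant $a_1$ equal to $a$, as is necessary for $v^*$ to be
admissible (see \cite[Remark 4.1]{PZ}). Their conditions (H2) and (H3) then
read
\begin{equation}\label{H}
\kappa>0,\qquad \mu>0,\qquad 2p\beta^2b_1<\mu^2 .
\end{equation}

\begin{theorem}\label{heston}
In the model of Section 3, let Assumption \ref{par} and \eqref{H} hold.
\begin{itemize}
\item[\rm(i)] The controls \eqref{cand} satisfy \eqref{adm} for every
$K\ge K_0:=h+\nu b_0/\kappa$.
\item[\rm(ii)] Let $\U$ and $\V$ be sets of controls that obey \eqref{adm} and
contain $(c^*,\pi^*)$ and $v^*$. Suppose that \eqref{Z}, \eqref{I} has a
unique strong solution for each pair in $\U\times\V$. Then $(c^*,\pi^*)$ and
$v^*$ form a saddle point, and the value of the robust problem is $w(t,x,y)$.
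\end{itemize}
\end{theorem}

\begin{proof}
Step 1: Admissibility. The formula for $Q$ gives $0\le Q\le b_0/\kappa$. As
$-g_y/g$ is an average of values of $Q$,
\[
0\le q\le\frac{b_0}{(1-\psi)\kappa},
\]
so $\pi^*$ and $v^*$ satisfy \eqref{adm}. By \eqref{ric}, $Q(z)\le b_0z$ and
$-K_0z\le A(z)\le0$. With $n:=K_0+b_0y$, the integrand in \eqref{w} thus lies
between $e^{-nz}$ and $1$, and
\begin{equation}\label{gb}
\frac1{T-s}\le\frac{\delta^\psi}{g}\le n+\frac n{e^{n(T-s)}-1}
\le n+\frac1{T-s}.
\end{equation}
This proves (i).

Step 2: A supermartingale. Fix a pair in $\U\times\V$ and put $\ell=c/X$. Since
$v_1=-a/X$, the drifts of $X$ and $Y$ are
\[
X\big(r-\ell+(\pi\lambda-a\pi^2+\rho\beta\pi v_2)Y\big)
\quad\text{and}\quad \nu-(m+a\rho\beta\pi-\beta^2v_2)Y .
\]
Let $\zeta:=\mu/\beta^2>0$, $L:=pK+\zeta\nu$ and
\[
F_s:=\Big(\frac{T-s}{X_s}\Big)^{p}e^{\zeta Y_s-Ls},\qquad t\le s<T .
\]
By It\^o's formula, the drift of $F$ divided by $F$ is
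\begin{align*}
p\Big(\ell-\frac1{T-s}-K-r\Big)
+Y\Big[&p\Big(a+\frac{p+1}2\Big)\pi^2-p\pi(\lambda+\rho\beta v_2)\\
&-\zeta\big(m+(p+a)\rho\beta\pi-\beta^2v_2\big)+\frac{\zeta^2\beta^2}2\Big].
\end{align*}
By \eqref{adm}, $-1\le\rho\le0$ and \eqref{H}, this is at most
\[
Y\Big[pb_1-\zeta\mu+\frac{\zeta^2\beta^2}2\Big]
=Y\Big[pb_1-\frac{\mu^2}{2\beta^2}\Big]\le0 .
\]
So $F$ is a positive local supermartingale, and a supermartingale by Fatou's
lemma. In particular $\E[F_s]\le F_t$, and $\sup_{s<T}F_s<\infty$ a.s. by the
maximal inequality.

Step 3: Verification. We have $g\le\delta^\psi(T-s)$ by \eqref{gb}, and
$2k-p=2\theta>0$. Also $(1+y)e^{-\zeta y}$ is bounded for $y\ge0$. Hence, for a
constant $C_1$,
\[
(1+Y_s)\,\bar w(s,Z_s)^2\le C_1(T-s)^{2\theta}F_s .
\]
It follows that $w(s,Z_s)\to0=I_T$ a.s. as $s\uparrow T$. Moreover
$|\Lambda^\top\nabla w|^2=y\bar w^2(\pi^2+2\rho\beta\pi q+\beta^2q^2)$ with
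$\pi$ and $q$ bounded. Therefore
$\E\int_t^T|\Lambda_s^\top\nabla w(s,Z_s)|^2ds<\infty$, which gives (A4).
Condition (A1) is assumed, (A2) follows from Proposition \ref{solves}, and (A3)
holds for $j<0$ because \eqref{ez} is decreasing and the penalty does not
depend on $j$. Theorem \ref{main} and Remark \ref{used} now give (ii).
\end{proof}

\begin{Remark}
Hypothesis (H1) of \cite{PZ} also bounds $\gamma$ from above, and implies
$\gamma<3/2$. No such bound was used here. For instance, if $\rho=-1$ then
$\psi=1/R$ satisfies Assumption \ref{par} for every $\gamma>1$, and \eqref{H}
holds once $m$ is large enough.
\end{Remark}

\end{document}
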